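\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\K{{\mathcal K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\title{The sharp constant in the Johnson-Lindenstrauss lemma for circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vyb\'\i ral proved that a partial Gaussian circulant matrix with random column signs
and $k=O(\eps^{-2}\log^2n)$ rows preserves the squared norms of $n\ge d$ points of $\C^d$
up to a factor $1\pm\eps$. We show that, for the same map,
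$k=(c(\eps)+o(1))\,\eps^{-2}\log n\log d$ rows are sufficient and necessary whenever
$n$ is superpolynomial in $d$ and $\eps^{-1}\log n\le\exp(o(\log^{1/4}d))$.
The constant $c(\eps)$ is determined for every $\eps\in(0,\frac12)$, and it tends to an explicit number
$c_*\approx3.17$ as $\eps\to0$. The proof combines Gaussian transportation with a
mean-field approximation of the signs.
\end{abstract}

{\bf AMS Classification: }{52C99, 60B20, 68Q01}

{\bf Keywords and phrases: }{Johnson-Lindenstrauss lemma, circulant matrix,
sharp threshold, transportation inequality}

\section{Introduction}

Consider $n$ points $x^1,\dots,x^n$ of a $d$-dimensional Euclidean space and a number
$\eps\in(0,\frac12)$. By the lemma of Johnson and Lindenstrauss \cite{JL}, some linear
map $f$ into a space of dimension $k=O(\eps^{-2}\log n)$ satisfies
\begin{equation}\label{eq:JL}
(1-\eps)\|x^j\|_2^2\le\|f(x^j)\|_2^2\le(1+\eps)\|x^j\|_2^2,\qquad j=1,\dots,n.
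\end{equation}
For unstructured random maps, even the leading constant in the underlying
probability estimate is known, see \cite{BGK}.

Hinrichs and Vyb\'\i ral \cite{HV} proposed to take for $f$ a partial random circulant
matrix with random column signs. Such a map is described by $2d$ random variables and is
evaluated by the Fast Fourier Transform. They obtained \eqref{eq:JL} with
$k=O(\eps^{-2}\log^3n)$. Vyb\'\i ral \cite{V} lowered this to $k=O(\eps^{-2}\log^2n)$ for
$n\ge d$, and asked whether the order $\eps^{-2}\log n$ can be reached with control of the
constants.

Later bounds came from the restricted isometry property, through the theorem of Krahmer and
Ward \cite{KW}. Improving on \cite{RRT}, Krahmer, Mendelson and Rauhut \cite{KMR} arrived at
\begin{equation}\label{eq:KMR}
k=O\bigl(\eps^{-2}\log n\,(\log\log n)^2\log^2d\bigr).
\end{equation}
Zhang and Cheng \cite{ZC} state a bound which amounts to $O(\eps^{-2}\log n\log d)$. However, their
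argument controls the signs for one vector, with an exceptional probability too large to be
summed over $n$ points, and we make no use of it. In the opposite direction, Freksen and Larsen
\cite{FL} showed, for Bernoulli entries, that $k$ has to be at least of the order
$\min\{\eps^{-2}\log^2n,\,d/n\}$. This gives no restriction when $n\ge d$.

The purpose of this paper is to find the exact asymptotic number of rows for the map of \cite{V}.
We use the following notation throughout.
\begin{itemize}
\item $\eps\in(0,\frac12)$, and $2\le k\le d\le n$ are integers with $n\ge16$.
\item $a=(a_u)_{u\in\Z_d}$ is a standard complex Gaussian vector, i.e.\ all real and imaginary
parts are independent $N(0,\frac12)$ variables.
\item $\varkappa=(\varkappa_u)_{u\in\Z_d}$ are independent uniform signs, independent of $a$.
\item $M_{a,k}=(a_{u-r})_{0\le r<k,\,u\in\Z_d}$ and $D_\varkappa={\rm diag}(\varkappa)$.
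\item $f:\C^d\to\C^k$ is given by $f(x)=k^{-1/2}M_{a,k}D_\varkappa x$.
\item $I(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$ for $|\rho|\le1$. Logarithms are natural.
\end{itemize}
This is the map of \cite{V}, where the $a_u$ have variance $2$ and the factor is $(2k)^{-1/2}$.
Our results involve a constant $c(\eps)$, introduced in Definition \ref{dfn:c}. It satisfies
\begin{equation}\label{eq:c}
c_*\le c(\eps)\le c_*+4\eps,\qquad\text{where}\quad
\frac1{c_*}=\int_0^1\inf_{0<\rho\le1}(\rho^{-2}-\alpha)I(\rho)\,d\alpha .
\end{equation}
Numerical integration gives $c_*\approx3.17$.

\begin{thm}\label{thm1}
For every $\tau\in(0,1)$ there is $C_\tau>0$ with the following property. If
\begin{equation}\label{eq:main}
k\ge\eps^{-2}\log n\,\Bigl[(1+\tau)\,c(\eps)\log d+C_\tau(\log\log n)^2\log^2k\Bigr],
\end{equation}
then, for arbitrary $x^1,\dots,x^n\in\C^d$, the inequalities \eqref{eq:JL} hold with
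probability at least $1-\tau$.
\end{thm}

The constant $c(\eps)$ is the best possible, for every $\eps$.

\begin{thm}\label{thm2}
For every $\tau\in(0,1)$ there is $C_\tau>0$ with the following property. If
$\log n\ge C_\tau\log d$, $d\ge C_\tau k$ and
$$
k\le(1-\tau)\,c(\eps)\,\eps^{-2}\log n\,\log(d/k),
$$
then there are $x^1,\dots,x^n\in\R^d$ for which \eqref{eq:JL} holds with probability at most $\tau$.
\end{thm}

Together, the two theorems give a sharp threshold.

\begin{cor}\label{cor1}
Let $d\to\infty$, and let $n$ and $\eps$ depend on $d$ so that
$$
\frac{\log n}{\log d}\to\infty\qquad\text{and}\qquad
\log\log n\cdot\log(\eps^{-1}\log n)=o\bigl(\sqrt{\log d}\bigr).
$$
Put $k_0=c(\eps)\eps^{-2}\log n\log d$ and fix $\tau>0$. The infimum, over all choices of $n$ points, of the
probability of \eqref{eq:JL} tends to $1$ if $k\ge(1+\tau)k_0$, and to $0$ if $k\le(1-\tau)k_0$.
\end{cor}

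Indeed, $\log k_0=O(\log(\eps^{-1}\log n))$. Hence the second summand on the right of \eqref{eq:main} is $o(k)$
for $k\ge k_0$, and $\log(d/k)\sim\log d$ for $k\le k_0$. Identifying $\C^d$ with $\R^{2d}$, one
obtains the same three statements for the real map of \cite[Corollary 1.2]{V}.

The corollary covers, for instance, $n=\exp(\log^\beta d)$ and $\eps\ge\log^{-\beta}d$ for any fixed
$\beta>1$. In its range, the bound of \cite{V} is reduced by a factor of order $\log n/\log d$, and
\eqref{eq:KMR} by a factor of order $(\log\log n)^2\log d$. Outside this range we do not claim sharpness.
Condition \eqref{eq:main} is never more restrictive in order than \eqref{eq:KMR}, but the two agree
when $k$ is a fixed power of $d$.

The proof in \cite{V} fixes the signs and then uses the randomness of $a$. We proceed in the
opposite order. For typical $a$, and outside an event of probability $o(1/n)$, the signs act like a vector
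$\rho\in[-1,1]^d$ with $\sum I(\rho_u)\le(1+o(1))\log n$. The vector $(\rho_ux_u)$ is then cut into
clusters which meet disjoint parts of $a$. The choice of a position for a cluster is worth
$\log d$ in relative entropy, and a transportation inequality converts this entropy into a small shift
of a Gaussian vector. Chaining is needed only in a dimension polynomial in $k$.

\section{Techniques used}

This section introduces the constant $c(\eps)$ and collects the known results on which we rely.
We write $\|T\|$ and $\|T\|_F$ for the operator and the Frobenius norm, and $\rho x$ for the
coordinatewise product of two vectors. The letter $C$ denotes absolute constants, and $C_\tau$ denotes
constants depending only on $\tau$.

\subsection{A variational problem}

Put $\psi(\rho)=\rho^2/I(\rho)$ and $\psi(0)=2$. Since $I''(\rho)=(1-\rho^2)^{-1}$, we have
$$
\frac1{\psi(\rho)}=\int_0^1\frac{1-t}{1-\rho^2t^2}\,dt .
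$$
Thus $\psi$ is a concave function of $\rho^2$, being a multiple of a harmonic mean of positive affine functions.
The power series of $I$ gives $\rho^2/2\le I(\rho)\le\rho^2(1+\rho^2)/2$. In particular, $\psi\le2$.

\begin{dfn}\label{dfn:c}
A \emph{scheme} is a finite sequence $(w_j,\theta_j,\varrho_j)_{j=1}^J$ in $[0,1]^3$ with
$\sum w_j\le1$ and $\sum\theta_j\le1$. Given $\lambda>0$, we put $X_0=0$ and
$$
m_j=\varrho_j^2w_j,\qquad\zeta_j=\sqrt{\lambda\psi(\varrho_j)w_j\theta_j},\qquad
X_j=\bigl(\sqrt{X_{j-1}}+\zeta_j\bigr)^2+m_j .
$$
The \emph{gain} of the scheme at level $\lambda$ is
$$
X_J-\sum_jm_j=\sum_j\bigl(2\zeta_j\sqrt{X_{j-1}}+\zeta_j^2\bigr).
$$
Let $\Delta(\lambda)$ be the supremum of all gains at level $\lambda$, and let
$c(\eps)=\eps^2/\Delta^{-1}(\eps)$.
\end{dfn}

The inverse function exists by the next lemma.

\begin{lem}\label{lem:Delta}
(i) If $\lambda$ is multiplied by $t\ge1$, then every gain, and hence $\Delta(\lambda)$, is multiplied by a
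factor between $\sqrt t$ and $t$.

(ii) We have $\sqrt{c_*\lambda}\le\Delta(\lambda)\le\sqrt{c_*\lambda}+2\lambda$ and $2/\log2\le c_*\le4$.
Moreover, \eqref{eq:c} holds.
\end{lem}
\begin{proof}
By induction, each $X_j$ is multiplied by a factor between $1$ and $t$. This gives (i).

Put $\mu_j=m_1+\dots+m_j$. Another induction gives
$\sqrt{\mu_j}\le\sqrt{X_j}\le\sqrt{\mu_j}+\zeta_1+\dots+\zeta_j$. So the gain exceeds
$2\sum\zeta_j\sqrt{\mu_{j-1}}$ by a number between $0$ and $(\sum\zeta_j)^2\le2\lambda$.
Optimizing over $\theta$ with the Cauchy-Schwarz inequality, we get the bounds on $\Delta$ with $c_*$ replaced by
\begin{equation}\label{eq:cprime}
c'=4\sup\sum_j\psi(\varrho_j)w_j\mu_{j-1}.
\end{equation}

We show that $c'=c_*$. If every $w_j$ is divided into many equal parts, the sum in \eqref{eq:cprime} increases to the area
below the polygonal line which starts at the origin and has steps $w_j(\psi(\varrho_j),\varrho_j^2)$.
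This area is largest when the slopes decrease. Four reflected copies of the region then form a convex
polygon $\mathcal P$, and $c'$ is the supremum of the areas $|\mathcal P|$. The convex body
$$
\mathcal B=\{(\alpha,\beta)\in\R^2:|\alpha|\rho^2+|\beta|\psi(\rho)\le1\text{ for all }\rho\in[0,1]\}
$$
has area $4/c_*$. The outer unit normals of $\mathcal P$, multiplied by the lengths of the edges, are
$w_j(\pm\varrho_j^2,\pm\psi(\varrho_j))$. Hence the mixed area of $\mathcal P$ and $\mathcal B$ is at most
$2\sum w_j\le2$. By Minkowski's inequality \cite{S}, $|\mathcal P||\mathcal B|$ is at most the square of the mixed area,
so $c'\le c_*$.

Conversely, finitely many values of $\rho$, including $\rho=1$, define a polygon
$\mathcal B'\supset\mathcal B$. Some homothetic copy of $\mathcal B'$ is a polygon $\mathcal P$ as above with $\sum w_j=1$.
The mixed area of these two homothetic polygons is $2$, so $|\mathcal P|=4/|\mathcal B'|$.
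Letting $\mathcal B'$ decrease to $\mathcal B$, we obtain $c'\ge c_*$.

The integrand in \eqref{eq:c} lies between $(1-\alpha)/2$ and $(1-\alpha)\log2$, which gives the bounds on $c_*$.
Finally, for $c=c(\eps)$, the bounds on $\Delta$ read
$c_*\le c\le\sqrt{c_*c}+2\eps\le(c_*+c)/2+2\eps$.
\end{proof}

\subsection{Quadratic forms}

For a vector $b$ of any length not smaller than $k$, we write
$$
\Phi_b=k^{-1/2}M_{b,k},\qquad Q_b(y)=\|\Phi_by\|_2^2-\|y\|_2^2 .
$$
We also put $G=\Phi_a^*\Phi_a-{\rm Id}$. Then $Q_a(y)=\langle Gy,y\rangle$ and
$\|f(x)\|_2^2-\|x\|_2^2=Q_a(\varkappa x)$. Our first tool is the Hanson-Wright inequality, see \cite{RV}.

\begin{lem}\label{lem:HW}
Let $\xi$ be a standard complex Gaussian vector or a vector of independent uniform signs. For every square matrix
$T$ and every $t\ge1$,
$$
\P\bigl(|\langle T\xi,\xi\rangle-\tr T|>C(\sqrt t\,\|T\|_F+t\|T\|)\bigr)\le e^{-t}.
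$$
\end{lem}

Note that $G_{uv}=k^{-1}(\langle T_{uv}a,a\rangle-\tr T_{uv})$, where the matrix $T_{uv}$ has $k$ ones, all on the
cyclic diagonal $u-v$, and zeros elsewhere. Therefore
\begin{equation}\label{eq:entry}
\P\bigl(|G_{uv}|>C\sqrt{t/k}\bigr)\le e^{-t},\qquad1\le t\le k.
\end{equation}

The second tool is \cite[Theorem 4.1]{KMR}. It says that, for $\delta,\eta\in(0,1)$ and
$k\ge C\delta^{-2}s\max\{\log^2s\log^2d,\log(1/\eta)\}$, with probability at least $1-\eta$ all $s$-sparse
$y\in\C^d$ satisfy $|Q_a(y)|\le\delta\|y\|_2^2$. A vector with $\|y\|_2\le1$ and $\|y\|_1\le\sqrt s$ splits,
according to the size of its coordinates, into $\lceil s\rceil$-sparse pieces whose norms add up to at most $2$.
Using the theorem with sparsity $2\lceil s\rceil$, we get the following form.

\begin{lem}\label{lem:KMR}
Let $s\ge2$ and suppose that $\delta:=C\sqrt{s/k}\,\log s\log d<1$. With probability at least $1-1/d$, we have
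$|Q_a(y)|\le\delta$ for all $y\in\C^d$ with $\|y\|_2\le1$ and $\|y\|_1\le\sqrt s$.
\end{lem}

\subsection{Gaussian transportation}

We need Talagrand's transportation inequality \cite{T} together with the triangular structure of the coupling
used in its proof.

\begin{lem}\label{lem:T}
Let $\xi_1,\dots,\xi_J$ be random vectors in $\C^\ell$. Suppose that the law of $(\xi_1,\dots,\xi_r)$ has finite
relative entropy $H_r$ with respect to the standard complex Gaussian measure, $r=1,\dots,J$. Then
$\xi_r=g_r+h_r$, where $g_r$ is a standard complex Gaussian vector independent of $(g_s,h_s)_{s<r}$, and
$$
\sum_{s\le r}\E\|h_s\|_2^2\le H_r,\qquad r=1,\dots,J.
$$
\end{lem}
\begin{proof}
Go through the real coordinates of $\xi_1,\dots,\xi_J$ in order. To each of them apply the nondecreasing map which
sends its conditional law, given the preceding coordinates, to $N(0,\frac12)$. The results are the coordinates of
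$g_1,\dots,g_J$, and the independence is clear. By the one-dimensional inequality of \cite{T}, the conditional mean square
displacement is at most the relative entropy of the conditional law with respect to $N(0,\frac12)$.
It remains to sum, using the chain rule for entropy.
\end{proof}

\section{Proof of Theorem \ref{thm1}}

In this section $\tau\le1/100$, the constant $A$ is sufficiently large in terms of $\tau$, and
$$
p=(1+3\tau)\log n,\qquad\lambda=\frac pk\bigl(\log d+A\log^2p\,\log^2k\bigr).
$$
We assume that $\lambda\le1$. The choice of $A$ then makes $k$, and hence $d$ and $p$, as large as we need in terms
of $\tau$. Also $k\ge p\log d$ and $\Delta(\lambda)\ge\sqrt\lambda$. The constants $C_\tau$ in the three lemmas below do not depend on $A$.
For $q>0$, we define the symmetric convex body
$$
\K_q=\Bigl\{\rho\in[-1,1]^d:\sum_uI(\rho_u)\le q\Bigr\}.
$$
Its elements satisfy $\|\rho\|_2^2\le2q$.

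We first show that the large entries of $G$ cannot fill a large submatrix.

\begin{lem}\label{lem1}
With probability at least $1-2/d$, we have $\max_{u,v}|G_{uv}|\le C\sqrt{\log d/k}$ and
$$
\sum_{u,v}\omega_u\omega_v|G_{uv}|^2\le\tau^4\,\frac{\log d}k
$$
for all nonnegative $\omega\in\R^d$ with $\|\omega\|_1\le1$ and $\|\omega\|_\infty\le(\tau^2p)^{-1}$.
\end{lem}
\begin{proof}
The first estimate follows from \eqref{eq:entry}. Let $t$ be an integer depending only on $\tau$.
Call $(u_1,\dots,u_t,v_1,\dots,v_t)$ \emph{generic} if the $t^2$ differences $u_i-v_j\in\Z_d$ are distinct.
For such a tuple and $W\in\C^{t\times t}$ with $\|W\|_F=1$, the matrix $T=\sum W_{ij}T_{u_iv_j}$ has
$\|T\|_F=\sqrt k$ and $\|T\|\le t$. We apply Lemma \ref{lem:HW} with the parameter $4t\log d$ to all generic
tuples and to a $\frac12$-net of at most $5^{2t^2}$ matrices $W$. With probability at least $1-1/d$, every
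generic tuple satisfies
$$
\sum_{i,j}|G_{u_iv_j}|^2\le C\Bigl(\sqrt{\frac{t\log d}k}+\frac{t^2\log d}k\Bigr)^2\le\frac{Ct\log d}k .
$$
Increasing $\omega$, we may assume that $\|\omega\|_1=1$. Draw all $u_i$ and $v_j$ independently from $\omega$.
The tuple fails to be generic with probability at most $t^4\|\omega\|_\infty$. Taking expectations, we find
$$
\sum_{u,v}\omega_u\omega_v|G_{uv}|^2\le C\Bigl(\frac1t+\frac{t^4}{\tau^2p}\Bigr)\frac{\log d}k .
$$
Now choose $t=\lceil2C\tau^{-4}\rceil$ and recall that $p$ is large.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem2}
With probability at least $1-\tau$, we have $|Q_a(\rho x)|\le(1+C\tau)\Delta(\lambda)$ for all
$\rho\in\K_{(1+\tau)p}$ and all $k^5$-sparse $x\in\C^d$ with $\|x\|_2\le1$.
\end{lem}
\begin{proof}
Put $N=k^5$, $\ell=Nk$ and $R=\lceil\tau^{-2}\rceil$. Every $y=\rho x$ as above has $\|y\|_2\le1$ and
$\|y\|_1\le\sqrt{3p}$. If $d\le\ell$, Lemma \ref{lem:KMR} gives $|Q_a(y)|\le C\sqrt{\lambda/A}$, which is enough.
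So let $d>\ell$.

Suppose that, on an event of probability at least $\tau$, some admissible pair $(x,\rho)$ satisfies
$|Q_a(\rho x)|>\Theta$. We have to show that $\Theta\le(1+C\tau)\Delta(\lambda)$. On this event, let $(x,\rho)$
be the first such pair in a fixed countable dense set of admissible pairs, and put $y=\rho x$.

\smallskip
\emph{Step 1: clusters.}
The column $u$ of $M_{a,k}$ consists of the entries of $a$ on the arc $\{u-k+1,\dots,u\}$. The union of these arcs over the support of
$x$ has at most $\ell<d$ points. Let $U_1,\dots,U_N$ be its maximal arcs, with empty arcs added if necessary. We number them so that
$q_i=\sum_{u\in U_i}I(\rho_u)$ is nonincreasing.

Let $\bar q_i$ be the smallest number of the form $(1+\tau)^j\tau p/N$, $j=0,1,\dots$, which is at least $q_i$. Then
$\sum\bar q_i\le(1+4\tau)p$. The sequence $(\bar q_i)$ is monotone and its terms lie in a fixed set of at most
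$C_\tau\log k$ numbers, so it has at most $\exp(C_\tau\log^2k)$ possible values. Hence it is constant on a subevent
$\mathcal E$ with $\P(\mathcal E)\ge\exp(-C_\tau\log^2k)$.

We may write $a=R^{-1/2}(a^1+\dots+a^R)$ with independent standard complex Gaussian vectors $a^\nu$. Enumerate the pairs
$(i,\nu)$ lexicographically by $r=1,\dots,J$, where $J=NR$. For $r=(i,\nu)$, let $\xi_r\in\C^\ell$ be the restriction of
$a^\nu$ to $U_i$, followed by entries taken from an independent standard complex Gaussian array. Let $y_r\in\C^\ell$ be the
restriction of $R^{-1/2}y$ to $U_i$, followed by zeros. The first $k-1$ coordinates of $y_r$ vanish, and therefore
\begin{equation}\label{eq:split}
\Phi_ay=\sum_{r=1}^J\Phi_{\xi_r}y_r .
\end{equation}
Put $w_r=R^{-1}\sum_{u\in U_i}|x_u|^2$ and $m_r=\|y_r\|_2^2\le\tau^2$, and choose $\varrho_r\in[0,1]$ with $m_r=\varrho_r^2w_r$.
The Cauchy-Schwarz inequality and the concavity of $\psi$ in $\rho^2$ give
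\begin{equation}\label{eq:l1}
\|y_r\|_1^2\le\frac{q_i}R\sum_{u\in U_i}\psi(\rho_u)|x_u|^2\le\bar q_i\,\psi(\varrho_r)w_r .
\end{equation}

\smallskip
\emph{Step 2: transportation.}
From now on, all probabilities are conditioned on $\mathcal E$. For any deterministic choice of $K$ disjoint arcs, the above
recipe would produce, before conditioning, a standard Gaussian vector $(\xi_1,\dots,\xi_{KR})$. There are at most $(d(\ell+1))^K$ choices.
So the law of the actual vector has Gaussian density at most $(d(\ell+1))^K\exp(C_\tau\log^2k)$, and
$$
H_{KR}\le K(\log d+C_\tau\log^2k)\le Kk\lambda/p,\qquad K=1,\dots,N.
$$
Decompose $\xi_r=g_r+h_r$ by Lemma \ref{lem:T}, and put $\theta_r=\bar q_i\|h_r\|_2^2/(k\lambda)$ for $r=(i,\nu)$.
Summation by parts, with $\bar q_{N+1}=0$, yields
$$
\E\sum_r\theta_r=\frac1{k\lambda}\sum_{K=1}^N(\bar q_K-\bar q_{K+1})\sum_{r\le KR}\E\|h_r\|_2^2
\le\frac1p\sum_{i=1}^N\bar q_i\le1+4\tau .
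$$
By Markov's inequality, with probability at least $\tau$,
\begin{equation}\label{eq:theta}
\sum_r\theta_r\le1+6\tau .
\end{equation}
Let $v_r=\Phi_{g_r}y_r$ and $z_r=\Phi_{h_r}y_r$. By \eqref{eq:l1},
$$
\|z_r\|_2\le k^{-1/2}\|y_r\|_1\|h_r\|_2\le\sqrt{\lambda\psi(\varrho_r)w_r\theta_r}=:\zeta_r .
$$
If \eqref{eq:theta} holds, then $m_r$ and $\zeta_r$ are the numbers attached to the scheme
$(w_r,\theta_r/(1+6\tau),\varrho_r)$ at level $(1+6\tau)\lambda$, and $\sum\zeta_r\le2\sqrt\lambda$.

\smallskip
\emph{Step 3: the error terms.}
Put $\mu_r=m_1+\dots+m_r$ and
$$
E_r=\Bigl\|\sum_{s\le r}v_s\Bigr\|_2^2-\mu_r+2\,\Re\sum_{s<s'\le r}\langle z_s,v_{s'}\rangle .
$$
The concatenation $g=(g_1,\dots,g_J)$ is a standard complex Gaussian vector of length $J\ell\le k^{12}$.
The first two terms of $E_r$ add up to $Q_g(y_1,\dots,y_r,0,\dots,0)$. We apply Lemma \ref{lem:KMR} to $g$ with $s=3Rp$.
With probability at least $1-1/k$, all these numbers have modulus at most $C_\tau\sqrt{\lambda/A}$.

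Next, let $s<s'$. Given $h_s$, the inner product of a column of $M_{h_s,k}$ with a column of $M_{g_{s'},k}$ is a complex
Gaussian variable of variance at most $\|h_s\|_2^2$. There are at most $k^{24}$ such products. With probability at least $1-1/k$,
each has modulus at most $5\sqrt{\log k}\,\|h_s\|_2$, and then
$$
\sum_{s<s'}|\langle z_s,v_{s'}\rangle|\le\frac{5\sqrt{\log k}}k\sum_s\|y_s\|_1\|h_s\|_2\sum_{s'}\|y_{s'}\|_1
\le5\sqrt{\frac{3Rp\log k}k}\,\sum_s\zeta_s .
$$
Both events are defined without reference to $y$, so the dependence between $y$ and $g$ is harmless.
As $2/k<\tau$ and $A$ is large, there is an outcome in $\mathcal E$ for which \eqref{eq:theta} holds and
$\max_r|E_r|\le\tau^2\sqrt\lambda$. We fix such an outcome.

\smallskip
\emph{Step 4: the recursion.}
Let $S_r=\sum_{s\le r}(v_s+z_s)$ and $\gamma_r=2\,\Re\langle S_{r-1}+v_r,z_r\rangle+\|z_r\|_2^2$.
Expanding the squares and using \eqref{eq:split}, we get
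$$
\|S_{r-1}+v_r\|_2^2=\mu_r+E_r+\sum_{s<r}\gamma_s,\qquad Q_a(y)=E_J+\sum_{s\le J}\gamma_s .
$$
Put $Y_r=2\tau^2+\mu_r+\sum_{s\le r}|\gamma_s|$. Since $m_r\le\tau^2$ and $|E_r|\le\tau^2$, the first identity gives
$\|S_{r-1}+v_r\|_2^2\le Y_{r-1}$. Consequently,
$$
|\gamma_r|\le2\zeta_r\sqrt{Y_{r-1}}+\zeta_r^2\qquad\text{and}\qquad
Y_r\le\bigl(\sqrt{Y_{r-1}}+\zeta_r\bigr)^2+m_r .
$$
The map $t\mapsto\sqrt{(t+\zeta_r)^2+m_r}$ is increasing and $1$-Lipschitz on $[0,\infty)$. Hence
$\sqrt{Y_r}\le\sqrt{X_r}+\sqrt2\,\tau$, where $X_r$ belongs to the scheme of Step 2. We conclude that
$$
\Theta<|Q_a(y)|\le\tau^2\sqrt\lambda+\Delta((1+6\tau)\lambda)+2\sqrt2\,\tau\sum_r\zeta_r
\le(1+C\tau)\Delta(\lambda).\qedhere
$$
\end{proof}

The sparsity assumption is removed by random sampling, in the manner of Maurey's empirical method.

\begin{lem}\label{lem3}
If $a$ satisfies the conclusions of Lemmas \ref{lem1} and \ref{lem2}, then
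$|Q_a(\rho x)|\le(1+C\tau)\Delta(\lambda)$ for all $\rho\in\K_p$ and all $x\in\C^d$ with $\|x\|_2\le1$.
\end{lem}
\begin{proof}
Keep each coordinate $u$ independently with probability $\pi_u=\min\{1,k^4(|x_u|^2+I(\rho_u)/p)\}$.
Put $(\tilde x_u,\tilde\rho_u)=\pi_u^{-1/2}(x_u,\rho_u)$ if $u$ is kept, and $(\tilde x_u,\tilde\rho_u)=(0,0)$ otherwise.
On average, at most $2k^4$ coordinates are kept. If $\pi_u<1$, then $|\tilde x_u|^2\le k^{-4}$ and
$\tilde\rho_u^2\le2pk^{-4}\le2k^{-3}$. So $\|\tilde x\|_2^2$ has mean at most $1$ and variance at most $k^{-4}$, while
$\sum I(\tilde\rho_u)$ has mean at most $(1+2k^{-3})p$ and variance at most $Cpk^{-3}$.

The vector $e=\tilde\rho\tilde x-\rho x$ has independent centered coordinates, and $\E\|e\|_2^2\le2k^{-3}$.
Since $\max|G_{uv}|\le1$ and $\|\rho x\|_1\le\sqrt{2p}$,
$$
\E|Q_a(\tilde\rho\tilde x)-Q_a(\rho x)|\le2\sqrt{2p}\,(\E\|e\|_2^2)^{1/2}+3\,\E\|e\|_2^2\le C/k .
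$$
By the inequalities of Markov and Chebyshev, there is a realization such that $\tilde x$ is $k^5$-sparse,
$\|\tilde x\|_2^2\le1+\tau$, $\tilde\rho\in\K_{(1+\tau)p}$ and
$|Q_a(\tilde\rho\tilde x)-Q_a(\rho x)|\le\tau k^{-1/2}\le\tau\Delta(\lambda)$.
Apply Lemma \ref{lem2} to $\tilde\rho$ and $\tilde x/\sqrt{1+\tau}$.
\end{proof}

It remains to treat the signs. The principle that a quadratic form of small Frobenius norm is governed by product measures is
familiar from the mean-field approximation of Ising models, cf.\ \cite{BM,Au}. We prove the version we need directly.

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $a$ as in Lemma \ref{lem3} and a unit vector $x$. The real symmetric matrix $B=(\Re(\bar x_uG_{uv}x_v))$ satisfies
$Q_a(\rho x)=\langle B\rho,\rho\rangle$ for $\rho\in\R^d$. Let $r=\lceil\tau^2p\rceil$. Form $B_0$ by replacing with zeros
the rows and columns of $B$ which belong to the $r$ largest $|x_u|$. Lemma \ref{lem1} gives
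$$
\|B_0\|_F\le\tau^2\sqrt{\lambda/p},\qquad|\tr B_0|\le C\sqrt{\lambda/p}.
$$
Form $B_1$ by replacing with zeros the $r$ eigenvalues of $B_0$ of largest modulus. Then
$\|B_1\|\le\|B_0\|_F/\sqrt r$ and $|\tr B_1|\le|\tr B_0|+\sqrt r\,\|B_0\|_F$, so that
$$
|\tr B_1|+\sqrt p\,\|B_1\|_F+p\|B_1\|\le C\tau\sqrt\lambda .
$$
Thus $|\langle B_1\rho,\rho\rangle|\le C\tau\sqrt\lambda$ for all $\rho\in\K_p$. By Lemma \ref{lem:HW}, also
$|\langle B_1\varkappa,\varkappa\rangle|\le C\tau\sqrt\lambda$ with probability at least $1-e^{-p}$.

The range $V$ of $B_2=B-B_1$ has dimension at most $3r$. Consider the norm
$h(b)=\max_{\rho\in\K_p}\langle b,\rho\rangle$. For every $b\in\R^d$,
$$
\P\bigl(\langle b,\varkappa\rangle>h(b)\bigr)\le e^{-p}.
$$
Otherwise, by the subadditivity of Shannon entropy, the conditional mean $\rho$ of $\varkappa$ on this event would lie in $\K_p$,
although $\langle b,\rho\rangle>h(b)$. We use this estimate on a $\tau$-net of the unit ball of $(V,h)$ with at most
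$(3/\tau)^{3r}\le e^{\tau p}$ elements. With probability at least $1-e^{-(1-\tau)p}$, we get
$(1-\tau)\langle b,\varkappa\rangle\le h(b)$ for all $b\in V$. By separation, $(1-\tau)\varkappa$ then has the same orthogonal
projection onto $V$ as some $\rho\in\K_p$. Hence
$$
(1-\tau)^2\langle B_2\varkappa,\varkappa\rangle=\langle B_2\rho,\rho\rangle=Q_a(\rho x)-\langle B_1\rho,\rho\rangle .
$$
Lemma \ref{lem3} now shows that $|Q_a(\varkappa x)|\le(1+C\tau)\Delta(\lambda)$, except with probability
$2e^{-(1-\tau)p}\le2n^{-1-\tau}$. Summing over the points and including the exceptional set of $a$, we obtain,
with probability at least $1-C\tau$,
\begin{equation}\label{eq:final}
\bigl|\|f(x^j)\|_2^2-\|x^j\|_2^2\bigr|\le(1+C\tau)\Delta(\lambda)\|x^j\|_2^2,\qquad j=1,\dots,n.
\end{equation}

Finally, assume \eqref{eq:main} with a parameter $\tau_0$, and let $\tau$ be a small absolute multiple of $\tau_0$.
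Since $c(\eps)\le6$, a sufficiently large $C_{\tau_0}$ ensures that
$\lambda\le\frac{1+3\tau}{1+\tau_0}\Delta^{-1}(\eps)\le1$. By Lemma \ref{lem:Delta}~(i),
$\Delta(\lambda)\le\bigl(\frac{1+3\tau}{1+\tau_0}\bigr)^{1/2}\eps$, and \eqref{eq:final} implies \eqref{eq:JL}.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

Freksen and Larsen \cite{FL} test the map on translates of a vector which is flat on one interval.
We use many intervals, of very different lengths, and place each of them so that it reinforces the image of the longer ones.
A similar greedy selection is used for matrices with independent entries in \cite{GL}.

Suppose that the theorem fails for some $\tau$. Then there is a sequence of counterexamples with
$\log n/\log d\to\infty$ and $d/k\to\infty$. All limits below refer to this sequence, and $o_\P$ refers to convergence in probability.
Put $\lambda=\Delta^{-1}(\eps)/\sqrt{1-\tau}$. Then $\sqrt\lambda$ is of the order $\eps$, and
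$$
\Delta(\lambda)\ge(1+\tau/4)\eps,\qquad k\lambda\le p_0H_0,
$$
where $p_0=\sqrt{1-\tau}\,\log n$ and $H_0=\log(d/k)$. Passing to a subsequence, we assume that $\lambda$ converges
and that $k\lambda$ is either bounded or tends to infinity.

If $k\lambda$ is bounded, then $\eps=O(k^{-1/2})$. There are $\lfloor d/k\rfloor$ coordinate vectors with independent images.
The squared norm of each image is an average of $k$ independent standard exponential variables, so it exceeds $1+\eps$ with probability bounded away from zero.
Thus \eqref{eq:JL} fails for these vectors with probability tending to one, a contradiction.

So let $k\lambda\to\infty$. Put $H=\max\{k\lambda/p_0,\min\{H_0,(k\lambda)^{1/3}\}\}$ and $p=k\lambda/H$. Then
$$
p\le p_0,\qquad H\le H_0,\qquad H\to\infty,\qquad p/H\to\infty,\qquad k/p\to\infty .
$$
We fix one scheme, with $w_j,\theta_j>0$, $0<\varrho_j<1$ and $\sum w_j=1$, whose gain at level $\lambda$ is eventually at least
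$(1+\tau/8)\eps$. If $\lim\lambda>0$, it exists by continuity. If $\lambda\to0$, we take a nearly optimal scheme in
\eqref{eq:cprime}. We also fix a small $\eta>0$, depending on $\tau$, and then a large integer $K$.

\smallskip
\emph{Step 1: the test vectors.}
Let $\ell_j=\lfloor\theta_jp/(K^jI(\varrho_j))\rfloor$, so that $\ell_j\to\infty$ and $\ell_j=o(k)$.
A test vector is supported on disjoint intervals, $K^j$ of which have length $\ell_j$, $j=1,\dots,J$. On an interval of the $j$-th kind we put
$$
x_u=\sqrt{w_j/(K^j\ell_j)},\qquad\rho_u=\varrho_j,
$$
and both vectors vanish off the intervals. Then $\|x\|_2=1$, $\|\rho x\|_2^2=\sum m_j$ and $\sum I(\rho_u)\le p$.

Each interval receives its own pool of $\lfloor e^H/(2\sum_jK^j)\rfloor$ arcs of length $2k$. All these arcs can be taken disjoint,
because $ke^H\le d$. The interval may be placed at the positions $k,\dots,k+\ell_j-1$ of any arc of its pool.
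If $b\in\C^{2k}$ is the restriction of $a$ to that arc, then the interval contributes $\sigma_jP_jb$ to $\Phi_a(\rho x)$, where
$$
(P_jb)_r=\frac1{\ell_j}\sum_{u=k}^{k+\ell_j-1}b_{u-r}\quad(0\le r<k),\qquad
\sigma_j=\sqrt{\frac{m_j\ell_j}{K^jk}} .
$$
We note that $\|P_j\|\le1$, $\|P_j\|_F^2=k/\ell_j$ and $K^j\sigma_j\sqrt H=(1+o(1))\zeta_j$.

\smallskip
\emph{Step 2: the positions.}
Suppose that the intervals of the first $j-1$ kinds have been placed, and let $S_{j-1}$ be their total contribution. Thus $S_0=0$.
Put $\omega_1=k^{-1/2}(1,\dots,1)$ and $\omega_j=S_{j-1}/\|S_{j-1}\|_2$ for $j\ge2$, and let
$e_j=P_j^*\omega_j/\|P_j^*\omega_j\|_2$. In every pool of the $j$-th kind, choose the arc which maximizes $\Re\langle b,e_j\rangle$.

This maximum of independent $N(0,\frac12)$ variables is $(1+o_\P(1))\sqrt H$. The choice does not affect the part of $b$ which is
orthogonal to $e_j$ over $\R$. Hence the chosen vector can be written as $b=g+(1+o_\P(1))\sqrt H\,e_j$, where $g$ is a standard complex Gaussian vector,
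independent of the earlier steps and of the other pools of this kind. It follows that
$$
S_j=S_{j-1}+Z_j+V_j,\qquad Z_j=(1+o_\P(1))\,\zeta_jP_je_j,
$$
where $V_j$ is centered Gaussian, independent of the earlier steps, with covariance $K^j\sigma_j^2P_jP_j^*$.
This covariance has trace $m_j$ and norm $O(\lambda/H)$. By Chebyshev's inequality,
$\|V_j\|_2^2-m_j$, $\langle V_j,\omega_j\rangle$ and $\langle V_j,P_je_j\rangle$ are $o_\P(\sqrt\lambda)$.
As $\|S_{j-1}\|_2$ is bounded in probability, we obtain
\begin{align}
\|S_j\|_2^2&=\|S_{j-1}+Z_j\|_2^2+m_j+o_\P(\sqrt\lambda)\notag\\
&\ge\bigl(\|S_{j-1}\|_2+(1+o_\P(1))\,\zeta_j\|P_j^*\omega_j\|_2\bigr)^2+m_j+o_\P(\sqrt\lambda).\label{eq:step}
\end{align}
The inequality comes from taking the inner product with $\omega_j$.

We claim that $\|P_j^*\omega_j\|_2$ is close to one. Extend $s\in\C^k$ by zeros to $\Z$ and define the seminorm
$$
[s]_j=\frac1{\ell_j}\sum_{t=0}^{\ell_j-1}\|s-s(\cdot+t)\|_2 .
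$$
Up to a reflection, $P_j^*s$ is an average of $\ell_j$ consecutive shifts of $s$. Therefore $\|P_j^*s\|_2\ge\|s\|_2-[s]_j$.
Clearly $[\omega_1]_1\to0$. Now let $i<j$ and $t<\ell_j$, where $\ell_j\le\ell_i$ for large $K$. Treating the $2t$ boundary coordinates separately, we find
$$
\|P_ie_i-(P_ie_i)(\cdot+t)\|_2\le\frac{2t}{\ell_i}+\sqrt{\frac{2t}{\ell_i}},\qquad
\E\|V_i-V_i(\cdot+t)\|_2^2\le m_i\Bigl(\frac{2t}{\ell_i}+\frac{2t}k\Bigr).
$$
Here $\ell_j/\ell_i=O(1/K)$, with a constant depending only on the scheme. Moreover, \eqref{eq:step} gives
$\|S_{j-1}\|_2^2\ge m_{j-1}-o_\P(1)$ for $j\ge2$. If $K$ is large enough, Markov's inequality shows that, with probability at least
$1-\eta-o(1)$, we have $\|P_j^*\omega_j\|_2\ge1-\eta$ for all $j$.

Let $X_j'$ and $\zeta_j'$ belong to our scheme at level $(1-2\eta)^2\lambda$. On the event just described, \eqref{eq:step} yields
$\|S_j\|_2\ge\sqrt{X_j'}-o_\P(1)$ by induction. Summing \eqref{eq:step} over $j$ and using Lemma \ref{lem:Delta}~(i), we get
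\begin{align*}
Q_a(\rho x)&\ge\sum_j\Bigl(2\zeta_j'\sqrt{X_{j-1}'}+(\zeta_j')^2\Bigr)-o_\P(\sqrt\lambda)\\
&\ge(1-2\eta)^2(1+\tau/8)\eps-o_\P(\eps).
\end{align*}
For small $\eta$, we conclude that $Q_a(\rho x)\ge(1+\tau/10)\eps$ with probability at least $1-\eta-o(1)$.

\smallskip
\emph{Step 3: the signs.}
All possible placements together involve $O(pe^H)$ coordinates. By \eqref{eq:entry}, with probability tending to one, the entries of $G$ indexed by these
coordinates are uniformly $O(\sqrt{(H+\log p)/k})=o(\eps)$. Fix $a$ with this property and with the conclusion of Step 2, and let $x$ be the vector found there.

Let $\nu$ be the product measure on the signs $\chi$ on the support of $x$ which has means $\rho_u$. This support has $O(p)$ points. Eventually,
$$
\E_\nu Q_a(\chi x)=Q_a(\rho x)+\sum_u(1-\rho_u^2)x_u^2G_{uu}\ge(1+\tau/20)\eps,
$$
while $Q_a(\chi x)\le\eps\|x\|_1^2=O(p\eps)$ for every $\chi$. So the set
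$\mathcal G=\{\chi:Q_a(\chi x)>\eps\}$ has $\nu$-measure at least of the order $1/p$.

Under $\nu$, the logarithm of the density of $\nu$ with respect to the uniform measure is a sum of $O(p)$ independent bounded terms,
and its mean is $\sum I(\rho_u)\le p$. By Hoeffding's inequality, it exceeds $p+p^{2/3}$ with probability $o(1/p)$.
Hence the uniform measure of $\mathcal G$ is at least $e^{-(1+o(1))p}$.

Now draw $x^1,\dots,x^n$ independently of each other and of $(a,\varkappa)$. Each of them is a test vector with a uniformly chosen arc in every pool,
multiplied by uniform signs. For $a$ as above and any $\varkappa$, each point satisfies $\|f(x^j)\|_2^2>1+\eps$ with probability at least
$$
e^{-O(H)}e^{-(1+o(1))p}\ge n^{-\sqrt{1-\tau}-o(1)} .
$$
So some point does, with probability tending to one. By Fubini's theorem, there is a deterministic choice of the points for which
\eqref{eq:JL} fails with probability at least $1-\eta-o(1)>1-\tau$. This contradiction proves Theorem \ref{thm2}.\qed

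\begin{rem}
The theorem of \cite{V} holds for any $k$ rows of the circulant matrix. Both of our proofs use that the rows are consecutive,
and we make no claim about the constant for other sets of rows.
\end{rem}

\end{document}
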